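# Fixed-Time Convergence of Time-Varying Neurodynamic Systems for Mixed Variational Inequalities under an Asymptotically Sharp Step-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-varying proximal neurodynamic model (TVPNM) is known to solve a $\zeta$-strongly pseudomonotone, $L$-Lipschitz mixed variational inequality (MVI) in fixed time (FXT) when its step size satisfies $\mu<2\zeta/L^2$. We prove FXT convergence of the same model for every $\mu<4\zeta/L^2$ and for every $\mu\le\mu_*:=\big(3\sqrt3\,\zeta/(2L^3)\big)^{1/2}$. The strong pseudomonotonicity inequality is needed only at the solution. Under this weaker hypothesis, $\mu_*$ is the exact stability threshold as $\kappa=L/\zeta\to\infty$, including its constant. For constant gains, the best worst-case settling time over all step sizes has order $\kappa^{3/2}\log\kappa$. The earlier bound has order at least $\kappa^{2\rho_2}$, where $\rho_2>1$ is an exponent of the model. An example shows that, even under full strong pseudomonotonicity, no condition of the form $\mu L\le c$ guarantees convergence.

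**Keywords:** mixed variational inequalities, proximal dynamics, strong pseudomonotonicity, fixed-time stability, step-size threshold.

## 1 Introduction

Proximal neurodynamic models solve an MVI by moving the state against its forward–backward residual. Scaling the residual by powers of its norm can give fixed-time stability in the sense of Polyakov [2], meaning that the solution is reached within a time independent of the initial point. Garg, Baranwal, Gupta and Benosman [3] developed this approach for MVIs. Ju, Yang, Yuan and Ho [4] studied time-varying gains for variational inequalities.

The closest earlier result is Theorem 3.2 of Khan, Varshney and Ahmad [1]. It gives FXT convergence of the TVPNM for a $\zeta$-strongly pseudomonotone, $L$-Lipschitz operator, provided that $\mu L^2<2\zeta$ and two gain integrals are large enough. The step restriction makes the forward–backward map a contraction toward the solution, as in the projected dynamics of [5]. The contraction factor is $\Xi=(1+2\mu\zeta-\mu^2L^2)^{-1/2}$. Since $1-\Xi\le 1/(2\kappa^2)$ for $\kappa=L/\zeta$, the settling-time bound in [1] has order at least $\kappa^{2\rho_2}$ for constant gains.

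Steps of order $\zeta/L^2$ are also required by the recent inclusion models [6, 7], when specialized to strongly monotone MVIs, and by the Korpelevich dynamics of [8]. Larger steps are known in two other settings. For monotone operators, projected dynamics can be analyzed with a gap function [9, 10]. Forward–backward–forward models [11, 12] use a second operator evaluation, which permits steps of order $1/L$. Neither approach determines the admissible steps of the TVPNM for a nonmonotone operator.

This paper leaves the model of [1] unchanged and makes three contributions.

1. The admissible step size is increased from order $\zeta/L^2$ to order $\sqrt{\zeta/L^3}$, under a weaker hypothesis on the operator (Theorem 3.1).
2. Under that hypothesis, the new threshold is asymptotically exact (Theorem 3.2), and the optimal worst-case settling time has order $\kappa^{3/2}\log\kappa$ (Theorem 3.3).
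3. Under full strong pseudomonotonicity, convergence can fail when $\mu L$ has order $\kappa^{-1/3}$ (Theorem 5.1). For this smaller class, the exact order between $\kappa^{-1/2}$ and $\kappa^{-1/3}$ is not determined here.

Our Lyapunov functional builds on the sum of a squared distance and Fukushima's regularized gap function [9], familiar from monotone projected dynamics [10]. We add a term measuring the slack in the Minty inequality. We then use Lipschitz continuity as a quadratic constraint on derivatives, in the spirit of multiplier methods [13]. The passage from exponential to FXT convergence by rescaling is a known idea; see [3, 14].

## 2 Preliminary Results and Notation

Let $\Upsilon:\mathbb R^l\to\mathbb R^l$, and let $\Psi:\mathbb R^l\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. A closed convex constraint set $\Omega$ is included in $\Psi$ through its indicator function. The MVI asks for $w^*\in\operatorname{dom}\Psi$ such that
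$$
\langle\Upsilon(w^*),y-w^*\rangle+\Psi(y)-\Psi(w^*)\ge0\qquad\forall y\in\mathbb R^l. \tag{1}
$$
As in [1], we work with a problem that has a solution. For $\mu>0$, put
$$
\mathcal H(w)=\operatorname{prox}_{\mu\Psi}(w-\mu\Upsilon(w)),\qquad \phi(w)=w-\mathcal H(w).
$$
The solutions of (1) are the zeros of $\phi$. The assumptions of [1] are as follows, with $\zeta,L>0$.

**Assumption (A1).** For $w,y\in\operatorname{dom}\Psi$,
$$
\langle\Upsilon(w),y-w\rangle+\Psi(y)-\Psi(w)\ge0
\ \Longrightarrow\
\langle\Upsilon(y),y-w\rangle+\Psi(y)-\Psi(w)\ge\zeta\|y-w\|^2 .
$$

**Assumption (A2).** $\Upsilon$ is $L$-Lipschitz.

**Assumption (A3).** $\mu L^2<2\zeta$.

Since initial points are arbitrary, (A2) is understood on $\mathbb R^l$. An operator given only on $\Omega$ is extended by composing it with the projection onto $\Omega$.

Throughout, we write
$$
\lambda=\mu L,\qquad \sigma=\mu\zeta,\qquad \kappa=L/\zeta,\qquad A=(1+\lambda)^2+2\sigma .
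$$
We replace (A1) and (A3) by two weaker assumptions.

**Assumption (B1).** There is a solution $w^*$ of (1) such that
$$
\langle\Upsilon(y),y-w^*\rangle+\Psi(y)-\Psi(w^*)\ge\zeta\|y-w^*\|^2\qquad\forall y\in\operatorname{dom}\Psi .
$$

**Assumption (B3).** For some $\nu\in(0,\lambda]$,
$$
\sigma>\sigma_0:=\frac{(\lambda^2+\nu^2)^2}{4(\lambda^2+\nu^2+2\nu)} .
$$
Under (B3), we fix such a $\nu$ and set $\gamma=(\sigma-\sigma_0)/A$.

**Remark 1.** Taking $w=w^*$ in (A1) gives (B1). For $\Psi=0$, (B1) is known as quasi-strong monotonicity [15].

Letting $\nu\to0$ shows that (B3) holds if $\mu L^2<4\zeta$, so (A3) implies (B3). The choice $\nu=\lambda/\sqrt3$ gives $\sigma_0=2\lambda^3/(3\sqrt3+6\lambda)$. Thus (B3) also holds if
$$
2\mu^2L^3<(3\sqrt3+6\mu L)\zeta ,
$$
and in particular if
$$
\mu\le\mu_*:=\Big(\frac{3\sqrt3\,\zeta}{2L^3}\Big)^{1/2}. \tag{2}
$$

**Lemma 2.1** ([16, Chapters 12 and 16]). *Let $\psi$ be proper, lower semicontinuous and convex. Then $y=\operatorname{prox}_\psi(q)$ if and only if $q-y\in\partial\psi(y)$. Both $\operatorname{prox}_\psi$ and $I-\operatorname{prox}_\psi$ are nonexpansive. The envelope $E_\psi(q)=\min_y\{\psi(y)+\frac12\|y-q\|^2\}$ is continuously differentiable, with gradient $I-\operatorname{prox}_\psi$.*

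Under (B1) and (A2), define
$$
F(x)=\mu\big(\Upsilon(w^*+x)-\Upsilon(w^*)\big),\qquad
\psi(x)=\mu\big(\Psi(w^*+x)-\Psi(w^*)+\langle\Upsilon(w^*),x\rangle\big).
$$
Then $F$ is $\lambda$-Lipschitz, $F(0)=0$, $\psi\ge0=\psi(0)$, and
$$
\langle F(x),x\rangle+\psi(x)\ge\sigma\|x\|^2\qquad\forall x\in\mathbb R^l . \tag{3}
$$
To each $x$ we associate
$$
v=-F(x),\qquad y=\operatorname{prox}_\psi(x+v),\qquad u=y-x,\qquad n=v-u .
$$
Here $u=-\phi(w^*+x)$ and $n\in\partial\psi(y)$. In particular,
$$
\psi(y)\le\langle n,y\rangle. \tag{4}
$$

**Lemma 2.2.** *Under (B1) and (A2), for every $\mu>0$ and $w\in\mathbb R^l$,*
$$
\frac{\sigma}{A}\|w-w^*\|\le\|\phi(w)\|\le A\|w-w^*\| .
$$
*Hence $w^*$ is the only solution of (1).*

*Proof.* Put $x=w-w^*$. By (3) and (4),
$$
\sigma\|y\|^2\le\langle F(y)-F(x)-u,y\rangle\le(1+\lambda)\|u\|\|y\|.
$$
Therefore $\|x\|\le\|y\|+\|u\|\le(1+\lambda+\sigma)\|u\|/\sigma\le A\|u\|/\sigma$. For the upper bound, Lemma 2.1 and $\operatorname{prox}_\psi(0)=0$ give $\|n\|\le\|x+v\|$. Thus $\|u\|\le(1+2\lambda)\|x\|\le A\|x\|$. ∎

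## 3 Main Results on FXT Convergence

### 3.1 The TVPNM and Its Nominal Flow

Fix $0<\rho_1<1<\rho_2$, and put $\rho_3=0$. Let $\Upsilon_1,\Upsilon_2,\Upsilon_3:[t_0,\infty)\to(0,\infty)$ be continuous. The model of [1] is
$$
\dot w=-e(t,w)\phi(w),\qquad e(t,w)=\sum_{i=1}^3\Upsilon_i(t)\|\phi(w)\|^{\rho_i-1}, \tag{5}
$$
with $e=0$ where $\phi=0$. Solutions are locally absolutely continuous and satisfy (5) almost everywhere.

In the variable $x=w-w^*$, the nominal flow is
$$
\frac{dx}{d\tau}=-\phi(w^*+x)=u. \tag{6}
$$
Its right-hand side is globally Lipschitz, so its solutions are unique and global.

**Lemma 3.1.** *Assume (B1) and (A2). Let $x$ solve (6) with $x(0)=w_0-w^*\ne0$, and let $\tau:[t_0,\mathcal T)\to[0,\infty)$ be the maximal solution of*
$$
\dot\tau=e(t,w^*+x(\tau)),\qquad\tau(t_0)=0 .
$$
*Then $w(t)=w^*+x(\tau(t))$ is the unique solution of (5) from $w_0$ on $[t_0,\mathcal T)$. If $\mathcal T<\infty$, then $\tau(t)\to\infty$ as $t\to\mathcal T$.*

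*Proof.* By uniqueness for (6), $x$ never vanishes. Away from $w^*$, the function $e$ is positive, continuous and locally Lipschitz in $w$. The chain rule and local uniqueness give the first assertion. If $\mathcal T<\infty$, maximality excludes a finite limit of the increasing function $\tau$. ∎

### 3.2 Convergence Analysis of the TVPNM

The next lemma replaces the contraction estimate of [1].

**Lemma 3.2.** *Under (B1), (A2) and (B3), every solution of (6) satisfies*
$$
\|x(\tau)\|\le5A\,e^{-\gamma(\tau-\tau')}\|x(\tau')\|\qquad(\tau\ge\tau'\ge0).
$$

*Proof.* The flow is autonomous, so we may take $\tau'=0$. Fix $T>0$, and put $x_0=x(0)$ and $R=\max_{[0,T]}\|x\|$. Dots in this proof denote derivatives in $\tau$. The function $v$ is Lipschitz on $[0,T]$, with
$$
\|\dot v\|\le\lambda\|u\|\quad\text{almost everywhere}. \tag{7}
$$

*Step 1: the functional.* Define
$$
G=\max_q\Big\{\langle v,q-x\rangle-\tfrac12\|q-x\|^2-\psi(q)\Big\}
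=\tfrac12\|v\|^2-E_\psi(x+v).
$$
Since $\psi(x)$ may be infinite, we use the following substitute for it:
$$
P(\tau)=e^{-\tau}P_0+\int_0^\tau e^{s-\tau}\psi(y(s))\,ds,\qquad
P_0=\big(\tfrac12+2\sigma+3\lambda\big)R\|x_0\| .
$$
The integrand is continuous, because $\psi(y)=E_\psi(x+v)-\frac12\|n\|^2$. Put $S=P-\langle v,x\rangle$.

Let $c=\nu+\frac12(\lambda^2+\nu^2)$ and $\theta=1-\nu/c\in(0,1)$. These constants satisfy
$$
\frac{\lambda^2}{2c}+\frac c2(1-\theta)^2=\theta,\qquad c(1-\theta)=\nu,\qquad \frac{c\theta^2}{2}=\sigma_0 . \tag{8}
$$
The Lyapunov functional is
$$
\mathfrak V=(1-\theta)(P+G)+\theta S+\frac{1+\nu\theta}{2}\|x\|^2 .
$$

*Step 2: bounds on $\mathfrak V$.* Set
$$
\tilde x=x-e^{-\tau}x_0=\int_0^\tau e^{s-\tau}y(s)\,ds,\qquad \delta=\|x-\tilde x\|=e^{-\tau}\|x_0\|\le R .
$$
Jensen's inequality, with the remaining mass $e^{-\tau}$ placed at $0$, gives
$$
P\ge\psi(\tilde x)+\big(\tfrac12+2\sigma+3\lambda\big)R\delta . \tag{9}
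$$
Since $\|x\|\le R$ and $\|\tilde x\|\le2R$,
$$
\|\tilde x\|^2\ge\|x\|^2-2R\delta,\qquad
|\langle F(\tilde x),\tilde x\rangle-\langle F(x),x\rangle|\le3\lambda R\delta .
$$
Combining these estimates with (9), and with (3) at $\tilde x$, yields
$$
S\ge\sigma\|x\|^2. \tag{10}
$$
The choice $q=\tilde x$ in the definition of $G$ gives $G\ge-\psi(\tilde x)-(\lambda+\frac12)R\delta$. Hence $P+G\ge0$ by (9), and so $\mathfrak V\ge\frac12\|x\|^2$.

For an upper bound, write
$$
\mathfrak V=S+(1-\theta)\big(G+\langle v,x\rangle\big)+\frac{1+\nu\theta}{2}\|x\|^2 .
$$
Using $G\le\frac12\|v\|^2$, $\|v\|\le\lambda\|x\|$, $\nu\le\lambda$ and (10), we obtain
$$
\tfrac12\|x\|^2\le\mathfrak V\le S+\tfrac12(1+\lambda)^2\|x\|^2\le\frac{A}{2\sigma}S . \tag{11}
$$

*Step 3: the derivative.* By (4), Lemma 2.1 and $v=n+u$, almost everywhere
$$
\begin{aligned}
\dot P&=\psi(y)-P\le\langle n,u\rangle-\langle u,x\rangle-S,\\
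\dot G&=\langle v,\dot v\rangle-\langle n,u+\dot v\rangle=\langle\dot v,u\rangle-\langle n,u\rangle,\\
\tfrac{d}{d\tau}\langle v,x\rangle&=\langle\dot v,x\rangle+\langle n,u\rangle+\|u\|^2 .
\end{aligned}
$$
Since $\mathfrak V=P+(1-\theta)G-\theta\langle v,x\rangle+\frac{1+\nu\theta}{2}\|x\|^2$, the terms $\langle n,u\rangle$ cancel:
$$
\dot{\mathfrak V}\le-S+\langle\dot v,(1-\theta)u-\theta x\rangle-\theta\|u\|^2+\nu\theta\langle u,x\rangle .
$$
Young's inequality, (7) and (8) give
$$
\begin{aligned}
\langle\dot v,(1-\theta)u-\theta x\rangle
&\le\frac{\lambda^2}{2c}\|u\|^2+\frac c2\|(1-\theta)u-\theta x\|^2\\
&=\theta\|u\|^2-\nu\theta\langle u,x\rangle+\sigma_0\|x\|^2 .
\end{aligned}
$$
It follows from (10) and (11) that
$$
\dot{\mathfrak V}\le-S+\sigma_0\|x\|^2\le-\Big(1-\frac{\sigma_0}{\sigma}\Big)S\le-2\gamma\mathfrak V .
$$

*Step 4: elimination of $R$.* By (11) and $\|x_0\|\le R$,
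$$
\mathfrak V(0)\le\big(1+2\sigma+5\lambda+\tfrac12\lambda^2\big)R\|x_0\|\le\tfrac52AR\|x_0\| .
$$
Thus $\|x(\tau)\|^2\le5AR\|x_0\|e^{-2\gamma\tau}$ on $[0,T]$. Taking the maximum gives $R\le5A\|x_0\|$. Substituting this back proves the estimate on $[0,T]$, and $T$ is arbitrary. ∎

Put $\Upsilon_0=\min\{\Upsilon_1+\Upsilon_3,\Upsilon_2\}$, and let $\mathcal F_i(t)=\int_{t_0}^t\Upsilon_i(s)\,ds$ for $0\le i\le3$.

**Theorem 3.1.** *Assume (B1), (A2) and (B3). For every $w_0\in\mathbb R^l$, system (5) has a unique solution on $[t_0,\infty)$, and*
$$
\|w(t)-w^*\|\le5A\|w_0-w^*\| .
$$
*Its settling time $\mathcal T$ satisfies each of the following bounds whenever the right-hand side is defined. In either case, $w^*$ is FXT stable.*

*(i) For every $r>0$ and $j\in\{1,3\}$,*
$$
\mathcal T\le\mathcal F_j^{-1}\big(\mathcal F_j\circ\mathcal F_2^{-1}(b_2)+b_j\big),
$$
*where*
$$
b_2=\frac{\big(5A^2/(\sigma r)\big)^{\rho_2-1}}{\gamma(\rho_2-1)},\qquad
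b_j=\frac{(5A^2r)^{1-\rho_j}}{\gamma(1-\rho_j)} .
$$

*(ii) We have $\mathcal T\le\mathcal F_0^{-1}(b_0)$, where*
$$
b_0=\frac1\gamma\Big(2\log\frac{5A^3}{\sigma}+\frac1{1-\rho_1}+\frac1{\rho_2-1}\Big).
$$

*In particular, if $\int_{t_0}^\infty(\Upsilon_1+\Upsilon_3)=\infty$, then $w^*$ is FXT stable for every positive continuous $\Upsilon_2$.*

*Proof.* Lemmas 3.1 and 3.2 give existence, uniqueness and the stability estimate on $[t_0,\mathcal T)$. If $\mathcal T<\infty$, then $w(t)\to w^*$ with bounded velocity, and we continue $w$ by the constant $w^*$.

No solution can leave $w^*$. Otherwise there would be times $a<t$ with $w(a)=w^*$ and $w\ne w^*$ on $(a,t]$. The same lemmas give $\|w(t)-w^*\|\le5A\|w(t')-w^*\|$ for $a<t'<t$, and letting $t'\downarrow a$ is a contradiction. This proves global uniqueness and covers $w_0=w^*$.

For $w_0\ne w^*$, put $\varphi(\tau)=\|\phi(w^*+x(\tau))\|>0$. By (5),
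$$
\Upsilon_i(t)\le\varphi(\tau(t))^{1-\rho_i}\,\dot\tau(t),\qquad i=1,2,3. \tag{12}
$$

(i) Let $\tau_1$ be the first time at which $\|x\|\le r$. Lemmas 2.2 and 3.2 give
$$
\varphi(\tau)\ge\frac{\sigma r}{5A^2}e^{\gamma(\tau_1-\tau)}\quad(\tau<\tau_1),\qquad
\varphi(\tau)\le5A^2r\,e^{-\gamma(\tau-\tau_1)}\quad(\tau\ge\tau_1).
$$
Hence $\int_0^{\tau_1}\varphi^{1-\rho_2}\le b_2$ and $\int_{\tau_1}^\infty\varphi^{1-\rho_j}\le b_j$.

Let $t_1=\mathcal F_2^{-1}(b_2)$, and let $t_2$ be the asserted bound. Suppose that $\mathcal T>t_2$. Integrating (12) with $i=2$ shows that $\tau(t_1)\ge\tau_1$. Then
$$
b_j=\int_{t_1}^{t_2}\Upsilon_j\le\int_{\tau_1}^{\tau(t_2)}\varphi^{1-\rho_j}<b_j,
$$
which is impossible.

(ii) Put $K=5A^3/\sigma>1$. The same lemmas give $\varphi(\tau)\le Ke^{-\gamma(\tau-\tau')}\varphi(\tau')$ for $\tau\ge\tau'$. Let $\tau_2$ be the first time at which $\varphi\le1$, and set $f=\min\{\varphi^{1-\rho_1},\varphi^{1-\rho_2}\}$. Then $f\le1$, and
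$$
f(\tau)\le\big(Ke^{-\gamma(\tau_2-\tau)}\big)^{\rho_2-1}\quad(\tau<\tau_2),\qquad
f(\tau)\le\big(Ke^{-\gamma(\tau-\tau_2)}\big)^{1-\rho_1}\quad(\tau\ge\tau_2).
$$
Use $f\le1$ where $|\tau-\tau_2|\le\gamma^{-1}\log K$, and the exponential bounds elsewhere. This gives $\int_0^\infty f\le b_0$. Considering $\varphi\le1$ and $\varphi\ge1$ separately in (5), we get $\Upsilon_0\le f(\tau)\dot\tau$. Thus $\mathcal F_0(t)<b_0$ for every $t<\mathcal T$, which proves (ii).

For the last assertion, choose $j\in\{1,3\}$ with $\int_{t_0}^\infty\Upsilon_j=\infty$. Then take $r$ in (i) so large that $b_2<\int_{t_0}^\infty\Upsilon_2$. ∎

**Remark 2.** With $r=1$ and $j=1$, bound (i) has the form of the bound in [1]. For a step that already satisfies (A3), its numerical constants need not be smaller. The improvements are the weaker assumptions, the free radius $r$, and the order of bound (ii).

### 3.3 Special Case: Constant Gains

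**Corollary 3.1.** *Assume (B1) and (A2), with $\kappa\ge1$. Let $\Upsilon_i\equiv\beta_i>0$, and put $\beta_0=\min\{\beta_1+\beta_3,\beta_2\}$. If $\mu\le\sqrt{\zeta/L^3}$, then*
$$
\mathcal T-t_0\le\frac{10}{\beta_0\mu\zeta}\Big(2\log\frac{1080}{\mu\zeta}+\frac1{1-\rho_1}+\frac1{\rho_2-1}\Big).
$$
*For $\mu=\sqrt{\zeta/L^3}$, the right-hand side is $O(\kappa^{3/2}\log\kappa)$ as $\kappa\to\infty$.*

*Proof.* We have $\lambda^3\le\sigma\le\lambda\le1$, so $A\le6$. The choice $\nu=\lambda/\sqrt3$ gives $\sigma_0\le2\sigma/(3\sqrt3)$, and hence $\gamma\ge\sigma/10$. Apply Theorem 3.1(ii). At $\mu=\sqrt{\zeta/L^3}$ we have $\sigma=\kappa^{-3/2}$. ∎

### 3.4 Sharpness Analysis

System (5) depends on $(\mu,\Upsilon,\Psi)$ only through $\mu\Upsilon$ and $\mu\Psi$. After rescaling, an example with parameters $(\lambda',\sigma')$ therefore serves for every triple $(\mu,L,\zeta)$ with $\mu L\ge\lambda'$ and $\mu\zeta\le\sigma'$. We identify $\mathbb R^2$ with $\mathbb C$, and write $\Pi$ for the projection onto the closed unit disc.

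**Theorem 3.2.** *For every $\varepsilon>0$ there is $\kappa_\varepsilon$ with the following property. If $\kappa\ge\kappa_\varepsilon$ and $\mu\ge(1+\varepsilon)\mu_*$, then some MVI of dimension at most four satisfies (B1) and (A2), but has a trajectory of (5) that stays on a closed curve avoiding $w^*$. This holds for every choice of gains.*

*Proof.* The condition on $\mu$ is equivalent to
$$
\sigma\le(1+\varepsilon)^{-2}\frac{2}{3\sqrt3}\lambda^3 . \tag{13}
$$
By Lemma 3.1, it suffices to find a nonconstant periodic orbit of (6). Steps 1–3 treat small $\lambda$, and Step 4 treats the remaining values.

*Step 1: the convex function.* Work in $\mathbb C^2$ with its real inner product. Put $\alpha=1/\sqrt3$ and $\omega=\sqrt{2/3}$. Fix a large integer $k$, and let $a=k^{-7/4}$. We use a small step $h$ and write $\eta=h\omega$. Constants in $O(\cdot)$ may depend on $k$. Define
$$
R_s=\operatorname{diag}(e^{is},e^{iks}),\qquad J=\operatorname{diag}(i,ik),\qquad
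y^\circ=(1,a),\qquad w^\circ=(I+\eta J)^{-1}y^\circ,
$$
$$
n^\circ=(\alpha+i\omega k^2a^2,\,-i\omega ka),\qquad
m=\frac{\alpha}{1-k^{-2}}\Big(1,-\frac1{k^2a}\Big).
$$
For large $k$ and all $s$,
$$
\begin{aligned}
\langle n^\circ,R_sy^\circ\rangle&=\alpha\cos s+\omega ka^2(k\sin s-\sin ks)\le\alpha,\\
\langle m,R_sy^\circ\rangle&=\alpha\,\frac{\cos s-k^{-2}\cos ks}{1-k^{-2}}\le\alpha .
\end{aligned} \tag{14}
$$
For the first inequality, use $|k\sin s-\sin ks|\le k^2s^2$, the bound $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$, and $k^3a^2=k^{-1/2}$. The second follows from $1-\cos ks\le k^2(1-\cos s)$.

On $\Omega=\{|x_1|\le1,\ |x_2|\le a\}$, let
$$
\Psi(x)=\max\Big\{\alpha|x_1|,\ \max_s\langle R_sn^\circ,x\rangle,\ \max_s\langle R_sm,x\rangle\Big\},
$$
and set $\Psi=+\infty$ elsewhere. Then $\Psi\ge0=\Psi(0)$. By (14), $\Psi(R_sy^\circ)=\alpha$ and $R_sn^\circ\in\partial\Psi(R_sy^\circ)$.

*Step 2: the operator.* Put
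$$
U=-n^\circ-\omega Jw^\circ,\qquad B=|m_2+U_2|,\qquad
M=\langle m+U,w^\circ\rangle=\langle m-n^\circ,w^\circ\rangle .
$$
We have $|U_1|\le1+k^{-3/2}+O(h)$ and $U_2=O(h)$. Hence $B\le k^{-1/4}$ for small $h$. Also,
$$
\begin{aligned}
\langle m,w^\circ\rangle&=\frac{\alpha}{1-k^{-2}}\Big(\frac1{1+\eta^2}-\frac{k^{-2}}{1+k^2\eta^2}\Big)=\alpha+O(\eta^4),\\
\langle n^\circ,w^\circ\rangle&=\frac{\alpha-\omega k^2a^2\eta}{1+\eta^2}+\frac{\omega k^2a^2\eta}{1+k^2\eta^2}=\alpha-\alpha\eta^2+O(\eta^3).
\end{aligned}
$$
Consequently,
$$
M=\frac{2}{3\sqrt3}h^2+O(h^3)>0. \tag{15}
$$

For $x\in\Omega$, write $x_1=\varrho e^{is}w_1^\circ$ with $\varrho\ge0$. Put $\hat\varrho=\min\{\varrho,1\}$ and $d=x_2-\varrho e^{iks}w_2^\circ$, so that $x=\varrho R_sw^\circ+(0,d)$. Define
$$
\Upsilon(x)=\hat\varrho R_sU+2B|d|\,x+M(0,d).
$$
Since $\Upsilon(0)=0$, the origin solves (1). Moreover, $\Upsilon(R_sw^\circ)=R_sU$ and $w^\circ-hU-y^\circ=hn^\circ$. Thus $\mathcal H(R_sw^\circ)=R_sy^\circ$, and $\tau\mapsto R_{\eta\tau}w^\circ$ is a periodic orbit of (6).

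*Step 3: the constants.* The map $\varrho e^{is}\mapsto\varrho e^{iks}$ is $k$-Lipschitz, and $|w_2^\circ|\le a|w_1^\circ|$. Hence $d$ is $2$-Lipschitz, and $|d|\le2a\le1$ on $\Omega$. The three terms of $\Upsilon$ have Lipschitz constants at most
$$
\frac{|U_1|+k|U_2|}{|w_1^\circ|},\qquad 10B,\qquad 2M,
$$
respectively. For small $h$, their sum is at most $1+12k^{-1/4}$.

To check (B1), use
$$
\Psi(x)\ge\hat\varrho\langle R_sm,x\rangle+(1-\hat\varrho)\alpha|x_1|,\qquad
\langle R_s(m+U),x\rangle\ge\varrho M-B|d|.
$$
These inequalities give
$$
\langle\Upsilon(x),x\rangle+\Psi(x)\ge M\big(\hat\varrho\varrho+\langle d,x_2\rangle\big)
+\Big[2B|d|\|x\|^2+(1-\hat\varrho)\alpha|x_1|-\hat\varrho B|d|\Big].
$$
For large $k$ and small $h$, we have $\hat\varrho/\sqrt2\le|x_1|\le\hat\varrho$ and $B|d|\le\alpha/\sqrt2$. The first two terms in the bracket are then at least $\hat\varrho^2B|d|$ and $\hat\varrho(1-\hat\varrho)B|d|$, so the bracket is nonnegative. Also, $\hat\varrho\varrho\ge|x_1|^2$ and $\langle d,x_2\rangle\ge|x_2|^2-a|x_1||x_2|$. Therefore (B1) holds with modulus $(1-a)M$.

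The example has parameters $\lambda'=h(1+12k^{-1/4})$ and $\sigma'=h(1-a)M$. By (15),
$$
\lim_{h\to0}\frac{\sigma'}{\lambda'^3}=\frac2{3\sqrt3}\,\frac{1-a}{(1+12k^{-1/4})^3}.
$$
For large $k$, this exceeds the coefficient in (13). Choosing $h$ so that $\lambda'=\lambda$ settles all $\lambda\le\lambda_\varepsilon$, for some $\lambda_\varepsilon>0$.

*Step 4: larger $\lambda$.* Now work in $\mathbb C$, with $\alpha=\lambda/2$, $\omega=\lambda/(2+\lambda)$ and $\varrho=\sqrt{1+\omega^2}$. Let $F(x)=-\alpha(1+i)\Pi(x)$, which is $\lambda$-Lipschitz. Let $\psi(x)=\alpha\varrho|x|$ for $|x|\le\varrho$, and $\psi=+\infty$ elsewhere.

If $|x|=1$, then $x-F(x)=(1+\alpha)(1+i\omega)x$, whose proximal point is $(1+i\omega)x$. The unit circle is therefore a periodic orbit. For $|x|\le\varrho$,
$$
\langle F(x),x\rangle+\psi(x)\ge\alpha(\varrho-1)|x|\ge\alpha(1-\varrho^{-1})|x|^2\ge\frac{\lambda\omega^2}{8}|x|^2 .
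$$
Thus (3) holds if $\kappa\ge8(1+2/\lambda)^2$. Taking $\kappa_\varepsilon=8(1+2/\lambda_\varepsilon)^2$ completes the proof. ∎

**Theorem 3.3.** *Fix $\rho_1,\rho_2$ and constant gains $\beta_1,\beta_2,\beta_3>0$. Let $\mathcal T^*(\mu,\zeta,L)$ be the supremum of $\mathcal T-t_0$ over all dimensions, all MVIs satisfying (B1) and (A2), and all initial points. Then*
$$
\inf_{\mu>0}\mathcal T^*(\mu,\zeta,L)=\Theta\big(\kappa^{3/2}\log\kappa\big)\qquad(\kappa\to\infty).
$$

*Proof.* Corollary 3.1 gives the upper bound. For the lower bound, let $\kappa\ge4$. On $\mathbb C$, take $\psi=0$ and
$$
F(x)=2\sigma x+i\,\Pi(\lambda x/2).
$$
Its Lipschitz constant is at most $2\sigma+\lambda/2\le\lambda$.

Write $F(x)=b_x(ix+a_xx)$, where $b_x=\min\{\lambda/2,1/|x|\}$ and $a_x=2\sigma/b_x$. Since $a_x$ is nondecreasing in $|x|$,
$$
\langle a_yy-a_xx,y-x\rangle=\frac{a_x+a_y}{2}|y-x|^2+\frac{a_y-a_x}{2}\big(|y|^2-|x|^2\big)\ge\frac{a_y}{2}|y-x|^2 .
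$$
Thus $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\sigma|y-x|^2$. The example therefore satisfies even (A1).

Along (6), $|x(\tau)|=e^{-2\sigma\tau}|x_0|$. In the annulus $2/\lambda\le|x|\le1/\sigma$, we have $1\le\|\phi\|\le3$, so $\dot\tau\le3^{\rho_2-1}(\beta_1+\beta_2+\beta_3)$. The time needed to cross this annulus gives
$$
\mathcal T^*(\mu,\zeta,L)\ge\frac{3^{1-\rho_2}\log(\kappa/2)}{2\sigma(\beta_1+\beta_2+\beta_3)} .
$$
If $\mu\le2\mu_*$, then $\sigma\le4\kappa^{-3/2}$, and this has the required order. If $\mu>2\mu_*$ and $\kappa$ is large, Theorem 3.2 gives $\mathcal T^*=\infty$. ∎

## 4 Application to Minimax and Composite Optimization

Consider
$$
\min_p\max_q\ \mathcal M(p,q)+\Psi_1(p)-\Psi_2(q), \tag{16}
$$
where $\nabla\mathcal M$ is $L$-Lipschitz and $\Psi_1,\Psi_2$ are proper, lower semicontinuous and convex. Put $w=(p,q)$, $\Upsilon=(\nabla_p\mathcal M,-\nabla_q\mathcal M)$ and $\Psi(w)=\Psi_1(p)+\Psi_2(q)$. Composite minimization is the case in which $q$ is absent. The next result needs convexity and concavity only toward the saddle point.

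**Corollary 4.1.** *Let $w^*=(p^*,q^*)$ be a saddle point of (16). Suppose that, on $\operatorname{dom}\Psi$,*
$$
\begin{aligned}
\langle\nabla_p\mathcal M(p,q),p-p^*\rangle&\ge\mathcal M(p,q)-\mathcal M(p^*,q)+\zeta\|p-p^*\|^2,\\
\langle\nabla_q\mathcal M(p,q),q^*-q\rangle&\ge\mathcal M(p,q^*)-\mathcal M(p,q)+\zeta\|q-q^*\|^2 .
\end{aligned}
$$
*Then the conclusions of Theorem 3.1 hold under (B3), and in particular for $\mu\le\mu_*$.*

*Proof.* The first-order conditions at $w^*$ give (1). The saddle inequality gives
$$
\mathcal M(p,q^*)-\mathcal M(p^*,q)+\Psi(w)-\Psi(w^*)\ge0 .
$$
Adding it to the two assumed inequalities yields (B1). ∎

## 5 A Strongly Pseudomonotone Example

The examples in Theorem 3.2 are only shown to satisfy (B1). The following one satisfies (A1).

**Theorem 5.1.** *There are absolute constants $\lambda_0,C_0>0$ with the following property. If $C_0\kappa^{-1/3}\le\mu L\le\lambda_0$, then some variational inequality on a compact convex subset of $\mathbb R^3$ satisfies (A1) and (A2), but has a trajectory of (5) that stays a positive distance from $w^*$. This holds for every choice of gains.*

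*Proof.* For every small step $h$, we construct an example with Lipschitz constant at most $C$ and modulus at least $h^3/C$. Here and below, $C$ denotes an absolute constant. The rescaling in Section 3.4 then gives the theorem.

*Step 1: construction.* Write $w=(p,q)\in\mathbb R^2\times\mathbb R$. Let $(r,\vartheta)$ be polar coordinates for $p$, with unit vectors $e_r,e_\vartheta$. Let $\Psi$ be the indicator function of $\Omega=\{r\le2\}\times[0,h^2]$.

Put $\Delta=10^{-5}$, $\epsilon=10^{-7}$ and $N=\lfloor1/h\rfloor$. Fix a smooth $g_0:\mathbb R\to[0,1]$ supported in $[0,3]$ and equal to $1$ on $[1,2]$. For $|\vartheta|\le\pi$, set
$$
g(\vartheta)=\sum_{j=0}^{N-1}g_0\Big(\frac{\vartheta/h-j}{\Delta}\Big),\qquad \chi(r)=48\big(r-\tfrac12\big)_+^3 .
$$
The $N$ bumps of $g$ have disjoint supports in $[0,1]$, and $|g'|\le C/h$. Define
$$
H(p)=-3-p_1+\chi(r)g(\vartheta),\qquad m(p)=-(1,0)+\chi'(r)g(\vartheta)e_r,
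$$
$$
\Upsilon(p,q)=\big(-re_\vartheta+\epsilon h^3p+hq\,m(p),\ \ q-hH(p)\big).
$$
This map is continuously differentiable, and its derivative is bounded by $C$ on $\Omega$. Since $\Upsilon(0)=(0,0,3h)$, the origin solves (1).

*Step 2: strong pseudomonotonicity.* For $d=(d_p,d_q)$ with $d_p=d_re_r+d_\vartheta e_\vartheta$, differentiation gives
$$
\langle\Upsilon'd,d\rangle=\epsilon h^3\|d_p\|^2+d_q^2
+hqg\Big(\chi''d_r^2+\frac{\chi'}{r}d_\vartheta^2\Big)
+\frac{hg'}{r}d_\vartheta\big(q\chi'd_r-\chi d_q\big).
$$
The third term is nonnegative, and the last vanishes for $r\le1/2$.

Put $D=h^2\|d_p\|+|d_q|$. For $r\ge1/2$, the last term has absolute value at most $C|d_\vartheta|D$. Moreover, $|\langle\Upsilon,d\rangle+rd_\vartheta|\le ChD$. That term is therefore bounded in absolute value by $C|\langle\Upsilon,d\rangle|\,\|d\|+ChD^2$. For small $h$, it follows that
$$
\langle\Upsilon'd,d\rangle\ge\tfrac12\epsilon h^3\|d\|^2-C\|d\|\,|\langle\Upsilon,d\rangle| .
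$$

Along a segment $w+sd$ in $\Omega$ with $\|d\|=1$, let $f(s)=\langle\Upsilon(w+sd),d\rangle$. Then $f'\ge\frac12\epsilon h^3-C|f|$. If $f(0)\ge0$, then $f$ stays nonnegative and $(e^{Cs}f)'\ge\frac12\epsilon h^3$. Since $s\le5$,
$$
f(s)\ge\tfrac12\epsilon h^3e^{-5C}s.
$$
This proves (A1) with a modulus of order $h^3$.

*Step 3: failure of convergence.* The set $\Omega$ is forward invariant under (6), because $\mathcal H$ takes values in $\Omega$. Write $q=h^2\xi$, with $0\le\xi\le1$. In the annulus $1\le r\le3/2$, the projection in $p$ is inactive for small $h$. With dots denoting derivatives in $\tau$,
$$
\dot r=h^4\big(\xi\cos\vartheta-\xi\chi'g-\epsilon r\big),\qquad
\dot\vartheta=h+O(h^4),\qquad \dot\xi=Y-\xi,
$$
where $Y$ is the projection of $(1-h)\xi+H$ onto $[0,1]$. In this annulus, $\chi\ge6$ and $\chi'\le144$. Hence $Y=0$ where $g=0$, and $Y=1$ where $g=1$.

Consider a full revolution from $\vartheta=-\pi$ to $\vartheta=\pi$ inside the annulus. For small $h$, it lasts at most $7/h$. Each bump is crossed in time at most $4\Delta$, with $g=1$ for time at least $\Delta/2$. Consecutive bumps are separated by time at least $1/2$.

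When $\vartheta=0$, exponential decay gives $\xi\le\Delta$. On the arc $0\le\vartheta\le1$, we therefore have
$$
\xi\le\Delta+4\Delta\sum_{j\ge0}e^{-j/2}\le12\Delta,\qquad
\int\xi\,d\tau\ge\int Y\,d\tau-1\ge\frac{N\Delta}{2}-1 .
$$
On the rest of the revolution, $\dot\xi=-\xi$, so $\int\xi\,d\tau\le2$ there. Since $\cos\vartheta\ge1/2$ on the arc, the change of $r$ over the revolution is at least
$$
h^4\Big(\frac{N\Delta}{4}-\frac52-6912\,N\Delta^2-\frac{21\epsilon}{2h}\Big).
$$
This is positive for small $h$.

Start at $r=3/2$, $q=0$. If $r$ ever reached $1$, there would be a time interval on which it passes from $3/2$ to $1$ inside the annulus. That interval consists of full revolutions, which increase $r$, and at most two partial revolutions, which change $r$ by $O(h^3)$. This is impossible for small $h$. Thus $r>1$ for all $\tau$, and Lemma 3.1 gives the same conclusion for (5). ∎

## 6 Conclusion

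The TVPNM converges in fixed time for step sizes up to $\big(3\sqrt3\,\zeta/(2L^3)\big)^{1/2}$, a range larger than that of [1] by a factor of order $\sqrt\kappa$. For problems satisfying the strong pseudomonotonicity inequality at the solution, this threshold is asymptotically exact. The optimal worst-case settling time for that class has order $\kappa^{3/2}\log\kappa$.

Under the full assumption (A1), the critical value of $\mu L$ lies between constant multiples of $\kappa^{-1/2}$ and $\kappa^{-1/3}$. Its exact order remains open. We have not treated the disturbed model of [1] in the enlarged step-size range.
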